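# On the Stability of the Nishimori Line and the Convergence of Sequential Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized approximate message passing (GAMP) is a standard algorithm for Bayesian estimation from random projections. Even with the true prior and channel it can fail to converge, because the Nishimori line of its state evolution can be repulsive. Sequential updates are known to cure this in examples. We prove that they can cure it in general. For every regular prior and channel, and Gaussian matrices with any mean parameter, an informative fixed point that is stable along the Nishimori line has no transverse eigenvalue in $[1,\infty)$. These are exactly the eigenvalues that no order of updates can stabilize. We deduce that, with a suitable periodic order, GAMP converges geometrically at fixed large size to an exact fixed point with the predicted error. No log-concavity is needed. For additive noise every order works once there are enough blocks. We also show that the parallel update can be unstable for matrices of zero mean.

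## I. Introduction

Approximate message passing [2] and its extension GAMP [3] estimate a signal $x\in\mathbb R^N$ from $M$ independent observations
$$y_\mu\sim P_{\rm out}(\cdot\mid z_\mu),\qquad z=Fx .$$
For Gaussian $F$, any fixed number of iterations is described by state evolution [3]–[5], and the error reached is optimal outside the so-called hard phase [6]. These results let $N\to\infty$ first. They do not say what happens when the algorithm is left running on one instance.

Caltagirone, Krzakala and Zdeborová [1] found how this can go wrong. They considered
$$F=G+\frac{\gamma}{N}\mathbf 1\mathbf 1^T,\qquad G_{\mu i}\ \text{iid}\ \mathcal N(0,1/N),\tag{1}$$
with Gaussian noise. With the true prior, state evolution has an invariant line, the Nishimori line, and they showed that it repels when $|\gamma|$ is large. They also observed numerically that sequential updates restore convergence. The instability occurs in other models too [7]. The remedy was developed into swept AMP [8], whose convergence was left open.

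Existing theory does not explain how far this remedy reaches. Partial updates have a rigorous state evolution over a fixed horizon [10]. A dynamical mean-field study of sequential updates gave a necessary condition for convergence [9]. The guarantees for damped and double-loop GAMP assume convexity [11], [12]. Non-asymptotic analyses cover a growing but finite horizon [13]. Closest to our result are the finite-size convergence theorems for $\mathbb Z_2$ synchronization [14], [15] and for natural gradient descent in the linear model with Gaussian noise [16]. They rest on convexity computations specific to those models.

Our aim is to show that the remedy follows from Bayes optimality itself. The main step is a restriction on the transverse spectrum that holds for every prior and channel (Sec. IV). It is exactly the condition under which some order of updates is stable (Sec. V). We then pass from state evolution to the algorithm, for all times (Sec. VI).

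## II. The sequential GAMP algorithm

The matrix is (1), with $\gamma$ fixed and $M/N\to\alpha\in(0,\infty)$. The $x_i$ are iid with law $P_0$, mean $\bar x$ and second moment $\rho$. Let $f_k(A,B)$ be the $k$-th cumulant of the probability measure proportional to $P_0(dx)e^{Bx-Ax^2/2}$, so that $\partial_Bf_k=f_{k+1}$. The channel is a density with respect to a fixed $\sigma$-finite measure on $\mathbb R$. Put
$$Z(y,\omega,V)=\int P_{\rm out}(y|z)\,\mathcal N(z;\omega,V)\,dz,\qquad g=\partial_\omega\log Z .$$
Primes denote derivatives in $\omega$ or $B$. We assume throughout:

**(R)** $\mathbb Ex^4<\infty$ and $\mathbb E[y^4|z]\le C(1+z^4)$. For $A,V$ in compact subsets of $(0,\infty)$ and $j+k\le3$, the derivatives $\partial_A^j\partial_B^kf_1$ and $\partial_V^j\partial_\omega^kg$ are bounded if $k\ge1$. If $k=0$ they are $O(1+|B|)$ and $O(1+|y|+|\omega|)$.

This covers bounded priors and finite mixtures of Gaussians and atoms. It covers the sign, probit and logistic channels, and additive noise that is a finite Gaussian mixture.

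On both $\mathbb R^N$ and $\mathbb R^M$ we use $\langle u,u'\rangle=u\cdot u'/N$ and the associated norm. Functions and products of vectors act entrywise. Split the sites into $n$ equal blocks, with indicator vectors $\mathbf 1_b$. The state is $S=(a,(o_b)_b,(V_b)_b)\in\mathbb R^N\times(\mathbb R^M)^n\times\mathbb R^n$, with the direct sum norm. The update $T_b$ computes
$$\begin{gathered}V=\sum_{b'}V_{b'},\qquad \omega=Fa-\sum_{b'}o_{b'},\qquad g=g(y,\omega,V),\\ A=-\langle\mathbf 1,g'\rangle,\qquad B=F^Tg+Aa,\end{gathered}\tag{2}$$
and then changes block $b$ only, in this order:
$$\mathbf 1_ba\leftarrow\mathbf 1_bf_1(A,B),\qquad V_b\leftarrow\langle\mathbf 1_b,f_2(A,B)\rangle,\qquad o_b\leftarrow V_b\,g.\tag{3}$$
We start from $a=\bar x\mathbf 1$, $o_b=0$, $V_b=(\rho-\bar x^2)/n$. Each block keeps the Onsager term of its last update, as in [10].

For $n=1$ this is parallel GAMP with scalar variances. For any $n$, a state fixed by all the $T_b$ gives an exact fixed point of parallel GAMP. A *schedule* is a number $n$ together with a finite word that contains every block and is repeated periodically. Our schedules do not depend on $N$, so $F$ is still accessed only through matrix multiplications.

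## III. State evolution and the Nishimori line

The order parameters $\theta=(\bar a,m,q,V)$ are the limits of $\langle\mathbf 1,a\rangle$, $\langle x,a\rangle$, $\|a\|^2$ and $V$. Let $(z_0,\omega_0)$ be centered Gaussian with variances $\rho,q$ and covariance $m$. Set $z=z_0+\gamma\bar x$ and $\omega=\omega_0+\gamma\bar a$, draw $y$ from the channel, and define
$$\hat h=\alpha\gamma\,\mathbb Eg,\quad A=-\alpha\mathbb Eg',\quad\hat q=\alpha\mathbb Eg^2,\quad\hat m=\frac{\alpha\mathbb E[z_0g]+mA}{\rho}.\tag{4}$$
With $B=\hat h+\hat mx+\xi$ and an independent $\xi\sim\mathcal N(0,\hat q)$, put
$$\Phi(\theta)=\mathbb E\,(f_1,\ xf_1,\ f_1^2,\ f_2).\tag{5}$$
Lemma 6 below shows that $\theta=\sum_b\theta_b$ evolves under $T_b$ by $\theta_b\leftarrow\Phi(\theta)/n$.

The Nishimori line is $\theta=(\bar x,q,q,\rho-q)$. On it, $y$ given $\omega$ has density $Z$. Hence $\mathbb E[g|\omega]=\mathbb E[g^2+g'|\omega]=0$ and $\mathbb E[z-\omega|y,\omega]=Vg$. It follows that $\hat h=0$ and $\hat m=\hat q=A=:\mathcal A(q)$. Then $f_1=\mathbb E[x|B]$, so the line is invariant. The induced map is $\Psi=\mathcal Q\circ\mathcal A$, where $\mathcal Q(A)=\mathbb Ef_1^2$.

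We need two standard martingale identities. First, let $\omega_0,\tilde\omega_0,z_0$ be a Brownian motion at times $q\le\tilde q<\rho$. Differentiating the semigroup identity for $Z$ gives $g=\mathbb E[\tilde g|y,\omega]$. Second, let $B-Ax$ and $\tilde B-\tilde Ax$ be a Brownian motion at times $A\le\tilde A$. Then $\tilde B$ is sufficient for $x$, so $f_1=\mathbb E[\tilde f_1|B]$. Thus
$$\alpha\mathbb E(\tilde g-g)^2=\mathcal A(\tilde q)-\mathcal A(q),\qquad\mathbb E(\tilde f_1-f_1)^2=\mathcal Q(\tilde A)-\mathcal Q(A).\tag{6}$$
Both maps are therefore nondecreasing. Letting the increments tend to zero gives
$$\mathcal A'=\hat r:=\alpha\mathbb E\,g'^2,\qquad\mathcal Q'=r:=\mathbb Ef_2^2 .$$

Our second assumption concerns only this scalar map.

**(S)** $\Psi$ has a smallest fixed point $q_*$ in $[\bar x^2,\rho)$, with $\mathcal A(q_*)>0$ and $\lambda_0:=\Psi'(q_*)=r\hat r<1$.

So the predicted error is positive and the data are not ignored. These two conditions give $q_*>\bar x^2$, and then $\lambda_0\le1$ is automatic. The last condition only excludes marginal (spinodal) points. Nothing is assumed about the behavior off the line.

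Let $\mathcal M$ be the $4\times4$ Jacobian of $\Phi$ at this fixed point. Say that a schedule *succeeds* if there are $C<\infty$ and $\kappa<1$ with the following property. With probability tending to one as $N\to\infty$, all iterates are defined, and there is a state $S^*$ fixed by every $T_b$ such that
$$\|S^t-S^*\|\le C\kappa^t\qquad\text{for all }t\ge0 .$$
In addition, $\|a^*-x\|^2\to\rho-q_*$ in probability.

**Theorem 1.** *There is one sequence of schedules such that, for every $P_0,P_{\rm out},\alpha,\gamma$ satisfying (R) and (S), all but finitely many of them succeed. Simpler schedules suffice in two cases.*

- *If the noise is additive, the eigenvalues of $\mathcal M$ are real, and every schedule with $n>-\lambda_{\min}(\mathcal M)$ succeeds.*
- *If $P_0$ is log-concave or supported on $\{\pm1\}$, then for every large $n$ the fraction of words of length $\ell$ that succeed tends to one as $\ell\to\infty$.*

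The theorem follows from Theorem 2, Proposition 4 and Theorem 5.

## IV. The spectrum transverse to the Nishimori line

In this section expectations are taken at the fixed point unless stated otherwise, and $a=f_1$, $v=f_2$.

**Theorem 2.** *Under (R) and (S), $\mathcal M$ has no eigenvalue in $[1,\infty)$. For additive noise its eigenvalues are real. If $A\,\mathbb E[a^2v]\le q$, as holds for log-concave and $\pm1$ priors, they all have real part less than one.*

*a) Linearization.* The line is the zero set of
$$p=(D,K,J)=(\bar x-\bar a,\ \ \rho-2m+q-V,\ \ m-q).$$
Up to a sign, $D$ and $K$ are the two directions studied in [1]. The corresponding defects of (4) are $\hat p=(\hat h,(\hat q-A)/2,\hat m-A)$. Define the column vectors
$$d=(0,0,1),\qquad e=(0,2,-1),$$
$$\sigma=\Big(\gamma g,\ \frac{g^2+g'}2,\ \frac{\omega_0g}q\Big),\qquad\tau=\big(x-a,\ (x-a)^2-v,\ a(x-a)\big),$$
and the symmetric matrices
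$$X=\mathbb E\,\tau\tau^T-r\,ee^T,\qquad Y=\alpha\mathbb E\,\sigma\sigma^T-\frac Aq\,dd^T .$$
We claim that, to first order, $\hat p=Yp$ and the next defect is $-X\hat p$. Assumption (R) justifies the differentiations and integrations by parts below.

Off the line, $z$ given $\omega$ is Gaussian with mean $\omega+\gamma D+J\omega_0/q$ and variance $V+K-J^2/q$. Since $\partial_V\log Z=(g^2+g')/2$, the density of $y$ given $\omega$ is $Z\,(1+p\cdot\sigma)$ to first order. The vector $\sigma$ has mean zero under $Z$, so its perturbed mean is $\mathbb E[\sigma\sigma^T]p$. Gaussian integration by parts, conditionally on $(z_0,y)$, gives $\alpha\mathbb E[\omega_0g]=m\hat m-qA$ for every $\theta$. Hence $\hat p=\alpha\mathbb E\sigma-(J\hat m/q)\,d$, which is $Yp$ to first order.

Next write $\hat p=(h,s,t)$. The true posterior of $x$ given $B$ has parameters $\hat m^2/\hat q$ and $\hat m(B-\hat h)/\hat q$ in place of $A$ and $B$. To first order, and up to a function of $B$, its log-density relative to the assumed posterior is $-O$, where
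$$O=hx+(2s-t)Bx/A+(t-s)x^2 .$$
The next defect is the mean of $\tau$, which vanishes under the assumed posterior. It therefore equals $-\mathbb E[\tau O]$ to first order.

At the fixed point $B=Ax+\xi$. Put $\nu=(x-a)\xi/A+v$. Expanding shows that
$$O=\hat p\cdot\tau+(e\cdot\hat p)\,\nu+\text{a function of }B .$$
Integration by parts in $\xi$ gives $\mathbb E[\nu\varphi(x,B)]=\mathbb E[(x-a)\partial_B\varphi]$. Taking $\varphi=\tau$ and $\varphi=\nu$ yields
$$\mathbb E[\nu\tau]=-re,\qquad\mathbb E\nu^2=r+V/A.\tag{7}$$
So $\mathbb E[\tau O]=X\hat p$, as claimed. Since the line is invariant,
$$\operatorname{spec}\mathcal M=\{\lambda_0\}\cup\operatorname{spec}(-XY).$$

*b) Four inequalities.* Both $X$ and $Y$ can be indefinite. However, the negative part of each is matched by an upper bound on the other. Write $X(u)=u^*Xu$ and set
$$c=\Big(\frac1r+\frac AV\Big)^{-1},\qquad\hat c=\frac Aq .$$
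We show that
$$X_+:=X+c\,ee^T\succeq0,\qquad Y_+:=Y+\hat c\,dd^T\succeq0,\tag{8}$$
$$X(d)<1/\hat c,\qquad Y(e)<1/c.\tag{9}$$

The bound on $Y_+$ is immediate. By (7), for real $u$ and $k$,
$$0\le\mathbb E(u\cdot\tau+k\nu)^2=X(u)+r(e\cdot u-k)^2+k^2V/A .$$
Minimizing over $k$ gives the bound on $X_+$.

For (9) we use the one-dimensional Bochner identity. Under a density $\pi$, integration by parts gives
$$\mathbb E\big(\varphi'+\varphi(\log\pi)'\big)^2=\mathbb E\varphi'^2-\mathbb E\big[\varphi^2(\log\pi)''\big].\tag{10}$$
First let $\pi$ be the density of $B$, so $(\log\pi)'=a-B/A$, and take $\varphi=a$. The right side is $r+q/A-\mathbb E[a^2v]=1/\hat c-X(d)$. The left side is positive. Otherwise the integrable function $a\pi$ would be constant, hence zero, contradicting $q>0$.

Next let $\pi$ be the density of $\omega$ given $y$, so $(\log\pi)'=g-\omega_0/q$, and take $\varphi=g$. After averaging over $y$, the left side of (10) is $\mathbb E(e\cdot\sigma)^2$. Therefore
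$$Y(e)=\hat r-\alpha\mathbb E[g^2g']\le\hat r+A/V<1/c .$$
Here we used $g'=\operatorname{Var}(z|y,\omega)/V^2-1/V\ge-1/V$, and then $r\hat r<1$.

*c) No eigenvalue in $[1,\infty)$.* Suppose $-XYp=\lambda p$ with $\lambda\ge1$ and real $p\ne0$. The matrix $Y/\lambda$ still satisfies (8) and (9), so we may assume $\lambda=1$. With $u=-Yp$ we have $Xu=p$. Choose real $j,k$ solving
$$j=\hat c\,(d\cdot p+k),\qquad k=-c\,(e\cdot u+j).$$
This linear system has determinant $1+c\hat c\neq0$. Using $e\cdot d=-1$,
$$\begin{aligned}X_+(u-jd)&=u\cdot p-2j\,d\cdot p+j^2X(d)+k^2/c,\\ Y_+(p-ke)&=-u\cdot p+2k\,e\cdot u+k^2Y(e)+j^2/\hat c .\end{aligned}$$
Add these and substitute $d\cdot p=j/\hat c-k$ and $e\cdot u=-k/c-j$. The mixed terms cancel, leaving
$$X_+(u-jd)+Y_+(p-ke)=j^2\big(X(d)-1/\hat c\big)+k^2\big(Y(e)-1/c\big).$$
By (8) and (9), $j=k=0$ and $X_+(u)=0$. Then $e\cdot u=0$ and $p=Xu=X_+u=0$, a contradiction.

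*d) The two special cases.* For additive noise, $g$ depends only on $y-\omega$, which is independent of $\omega$. The third row and column of $Y$ then vanish, so $Y\succeq0$ and $XY$ has real spectrum.

Now let $-YXu=\lambda u$ with $u\ne0$ and $\lambda$ not real. Since $Y(Xu)=-\lambda X(u)$ and both forms are real, both vanish. Also $e\cdot u\ne0$, since otherwise $X_+(u)=0$ and $Xu=0$. Normalize $e\cdot u=1$, so that $X_+(u)=c$ and $X_+u=Xu+ce$. By (8) and Cauchy–Schwarz,
$$c^2Y(e)-2c\operatorname{Re}\lambda=Y(X_+u)\ge-\hat c\,|d\cdot X_+u|^2\ge-c\hat c\,X_+(d).$$
As $c<r$, we have $X_+(d)\le\mathbb E[a^2v]$. Thus $2\operatorname{Re}\lambda<1+A\mathbb E[a^2v]/q$.

For a log-concave prior, $v\le1/A$. For a $\pm1$ prior, $v=1-a^2$, so $\mathbb E[a^2v]\le qV$, and $V\le1/A$ by comparison with the estimator $B/A$. This proves Theorem 2. ∎

*e) Compressed sensing.* For a symmetric prior and Gaussian noise of variance $\Delta$, we have $A=\alpha/(\Delta+V)$ and $Y=\operatorname{diag}(\gamma^2A,\,A^2/2\alpha,\,0)$. The transverse eigenvalues are $0$ and
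$$\lambda_D=-\gamma^2AV,\qquad\lambda_K=\frac{A^2}{2\alpha}\,\mathbb E\,[2f_2^2-f_4].\tag{11}$$
The first is the eigenvalue found in [1]. The second differs from the expression printed there, where the $K$ direction is reported to be always stable. In fact it is unstable in the usual scaling of sparse regression, even at $\gamma=0$.

**Proposition 3.** *Let $P_0=(1-\rho)\delta_0+\rho\mathcal N(0,1)$, $\alpha=\alpha_0\rho\log(1/\rho)$ and $\Delta=\Delta_0\rho$, with $\alpha_0,\Delta_0>0$ fixed. As $\rho\to0$, $\lambda_K\to-\infty$ at every fixed point on the Nishimori line.*

*Proof.* Since $0\le V\le\rho$, the ratio $A/\log(1/\rho)$ stays in a compact subset of $(0,\infty)$. Pass to a subsequence on which it tends to $2/s^2$.

Let $\pi=\mathbb P(x\neq0|B)$, so that $\mathbb E\varphi(B)=\rho\,\mathbb E[\varphi/\pi\mid x\ne0]$. Given $x\neq0$, we have $B=\sqrt{A(1+A)}\,\zeta$ with $\zeta$ standard normal, and
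$$\frac\pi{1-\pi}=\frac{\rho\,e^{A\zeta^2/2}}{(1-\rho)\sqrt{1+A}} .$$
Hence $\pi\to\mathbb 1\{|\zeta|>s\}$ almost surely. The Gaussian component of the posterior has mean tending to $\zeta$ and variance tending to $0$. It follows that $f_2^2/\pi\to0$ and $f_4/\pi\to\zeta^4\mathbb 1\{|\zeta|<s\}$, both dominated by $C(1+\zeta^4)$. So $\mathbb E[2f_2^2-f_4]/\rho$ has a negative limit, while $A^2\rho/\alpha\to\infty$. ∎

## V. Removing the instability

In an eigendirection of $\mathcal M$, updating block $b$ acts on $u\in\mathbb C^n$ by
$$U_b:\quad u_b\leftarrow\frac\lambda n\,\Sigma,\qquad\Sigma=u_1+\dots+u_n .$$
A word *stabilizes* $\lambda$ if the corresponding product has spectral radius less than one. Such a word contains every block, since an omitted coordinate is conserved. If a word stabilizes all eigenvalues of $\mathcal M$, triangularizing $\mathcal M$ shows that the linearized state evolution decays geometrically.

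**Proposition 4.**

1. *No word stabilizes a real $\lambda\ge1$. For every compact $\Lambda\subset\mathbb C\setminus[1,\infty)$ and every large $n$, some word stabilizes all of $\Lambda$.*
2. *A word containing every block stabilizes a real $\lambda$ if and only if $-n<\lambda<1$.*
3. *If $\operatorname{Re}\lambda<1$ and $n$ is large, a uniformly random word stabilizes $\lambda$ with probability tending to one as its length grows.*

*Proof.* 1. If $\lambda\ge1$, every update preserves the set where all $u_b\ge1$.

For the converse we separate time scales, in the spirit of Fisher and Fuller [17]. The function $|1-s\lambda|$ is bounded away from zero on $[0,1]\times\Lambda$. So for large $n$, the numbers $\mu_j=\lambda/(n-j\lambda)$, $0\le j\le n$, have modulus at most $1/2$.

Let $\mathcal E_j$ keep $u_{j+1},\dots,u_n$ and set each of $u_1,\dots,u_j$ to $\mu_j\sum_{b>j}u_b$. Then $\mathcal E_0=I$ and $\mathcal E_n=0$. On the range of $\mathcal E_j$, the update $U_{j+1}$ reads
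$$u_{j+1}\leftarrow\mu_j\Big(u_{j+1}+\sum_{b>j+1}u_b\Big).$$
This is a contraction in $u_{j+1}$, and $\mu_j/(1-\mu_j)=\mu_{j+1}$. Hence $(\mathcal E_jU_{j+1})^k\mathcal E_j\to\mathcal E_{j+1}$ uniformly on $\Lambda$. By induction every $\mathcal E_j$ is a uniform limit of words, and in particular so is $0$.

2. For $0\le\lambda<1$, each pass through the word multiplies $\max_b|u_b|$ by at most $\lambda$. For $\lambda<0$, put $\mu=-\lambda/n$ and consider $\sum_bu_b^2+\mu\Sigma^2$ on real vectors. An update that moves $u_b$ by $\delta$ changes this energy by $-(1-\mu)\delta^2$. If $\mu\ge1$, it never decreases. If $\mu<1$, it decreases strictly over the word unless $u_b=-\mu\Sigma$ for all $b$, which forces $u=0$.

3. Let $W=\sum_b|u_b|^2$. After one random update, the means of $|\Sigma|^2$ and $W$ are
$$\Big(1-\frac{2(1-\operatorname{Re}\lambda)}n+O(n^{-2})\Big)|\Sigma|^2+\frac Wn\qquad\text{and}\qquad\Big(1-\frac1n\Big)W+\frac{|\lambda\Sigma|^2}{n^2}.$$
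For large $n$, the mean of $|\Sigma|^2+2W$ therefore decays geometrically. Apply this to the basis vectors and use Markov's inequality. ∎

The sequence in Theorem 1 comes from part 1, applied to an exhaustion of $\mathbb C\setminus[1,\infty)$ by compact sets. By part 2 and (11), the linearized state evolution for compressed sensing is stable exactly when
$$n>\max(\gamma^2AV,\,-\lambda_K).$$
Using $n$ blocks thus multiplies the critical mean of [1] at the fixed point by $\sqrt n$.

## VI. From state evolution to the algorithm

**Theorem 5.** *Under (R) and (S), every schedule that stabilizes all eigenvalues of $\mathcal M$ succeeds.*

As in [15], we condition on a long initial run and study a neighborhood of its endpoint. Let $b_t$ be the block updated at time $t$. Let $q^t$ be the block state evolution on the Nishimori line, and $A^t=\mathcal A(q^t)$.

Since $\Psi$ is nondecreasing, each block's contribution to $q^t$ is nondecreasing and at most $q_*/n$. Hence $q^t\uparrow q_*$. Also $A^0>0$, since otherwise $q_*=\bar x^2$. Below, $\delta(t_0)$ denotes deterministic quantities that tend to zero as $t_0\to\infty$.

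### A. The initial run

The next lemma is a form of Bolthausen's conditioning argument [4], [5].

**Lemma 6.** *Fix $t_0$. On an enlarged probability space there are "ideal" vectors $z_0,y,a^t,\omega_0^t,g^t,\xi^t$, $t\le t_0$, measurable together with $x$ for a $\sigma$-field $\mathcal F$, with the following properties.*

1. *The rows of $(z_0,y,(\omega_0^t)_t)$ are iid, as are those of $(x,(\xi^t)_t)$. The family $(z_0,\omega^t_0)$ is centered Gaussian, with covariance the limiting Gram matrix of $(x,a^t)$. Given this family, $y$ is drawn from the channel at $z_0+\gamma\bar x$. The family $(\xi^t)$ is centered Gaussian and independent of $x$, with covariance the limiting Gram matrix of $(g^t)$.*
2. *We have $g^t=g(y,\omega_0^t+\gamma\bar x,\rho-q^t)$, and $a^{t+1}$ is obtained from $a^t$ by (3) with $A^t$ and $B^t=A^tx+\xi^t$. The actual quantities in (2) and (3) differ from their ideal versions by $o_P(1)$ in norm. The actual and ideal $y$ differ in $o_P(N)$ entries.*
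3. *Let $\Pi,\Pi'$ project on the orthogonal complements of the spans of $(x,a^t)$ and $(g^t)$. Let $L_0$ map $x\mapsto z_0$, $a^t\mapsto\omega_0^t$, and let $R_0$ map $g^t\mapsto\xi^t$, with $L_0\Pi=0$ and $R_0\Pi'=0$. Then, in operator norm,*
$$G=L_0+R_0^T+\Pi'\tilde G\,\Pi+o_P(1),\tag{12}$$
*where $\tilde G$ has the law of $G$ and is independent of $\mathcal F$.*
4. *Both $\|a^{t_0}-f_1(A^{t_0},B^{t_0})\|$ and $\max_b\|T_bS^{t_0}-S^{t_0}\|$ are at most $\delta(t_0)+o_P(1)$.*

*Proof.* Start with empty spans and add $x,a^0,g^0,a^1,\dots$ in turn, maintaining (12). Let $u$ be the next vector, say in $\mathbb R^N$. Let $u_\parallel$ be its regression on the earlier ones with the limiting coefficients, and let $s=\lim\|u-u_\parallel\|$.

If $s=0$, then $u=u_\parallel$ almost surely, because rows are iid within blocks, and nothing changes. Otherwise put $\hat u=\Pi u/\|\Pi u\|$ and $\zeta=\tilde G\hat u$. This is a standard Gaussian vector independent of $\mathcal F$. Define $L_0u=L_0u_\parallel+s\zeta$, add $\zeta$ to $\mathcal F$, and resample $\tilde G$ in the direction $\hat u$. Then $L_0$ gains $\zeta\langle\hat u,\cdot\rangle+o_P(1)$, and the random term loses $\Pi'\zeta\langle\hat u,\cdot\rangle$. Since $\|\zeta-\Pi'\zeta\|\to0$, (12) persists. Vectors in $\mathbb R^M$ are treated symmetrically. Degenerate events of vanishing probability play no role.

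After the first step, $z=\|x\|\zeta+\gamma\langle\mathbf 1,x\rangle\mathbf 1$ and $z_0=\sqrt\rho\,\zeta$. By Lusin's theorem, the channel laws at $z_\mu$ and $z_{0\mu}+\gamma\bar x$ are at expected total variation distance $o(1)$. Couple the two outputs maximally and add them to $\mathcal F$. The fourth moment bounds make the exceptional entries negligible in norm.

Now suppose part 2 holds for the state at time $t$. By (12), $Ga^t=\omega_0^t+R_0^Ta^t+o_P(1)$. Pair $R_0^Ta^t$ with each $g^s$ and integrate by parts. This gives
$$R_0^Ta^t=\sum_bV_b\,g^{s_b}+o_P(1)=\sum_bo_b+o_P(1),$$
where $s_b$ is the last update time of block $b$, and blocks not yet updated contribute zero. So the actual $\omega$, $g$ and $A$ are as claimed. Likewise $G^Tg^t=\xi^t+L_0^Tg^t+o_P(1)$. Integration by parts conditionally on $(z_0,y)$ gives $L_0^Tg^t=\hat mx-A^ta^t+o_P(1)$. Since $\hat m=A^t$ and $\hat h=0$ on the line, the actual $B$ is $B^t+o_P(1)$. This closes the induction.

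Finally, for $s\le t$ we have $\langle a^s,a^t\rangle\to q^s$ and $\langle g^s,g^t\rangle\to A^s$. Indeed, by (6), the first statement at time $t$ implies the second. The second, up to time $t$, implies the first at time $t+1$, block by block. As $q^t$ and $A^t$ converge, the vectors $g^s$ and $B^s$ vary by at most $\delta(t_0)+o_P(1)$ over the last period. This gives part 4. ∎

### B. Contraction in all directions

**Lemma 7.** *There are $\varepsilon>0$ and a multiple $\ell$ of the period such that the following holds for every large $t_0$, with probability tending to one. For all $S_0,\dots,S_{\ell-1}$ in the closed ball $\mathcal B$ of radius $\varepsilon$ around $S^{t_0}$,*
$$\|DT_{b_{\ell-1}}(S_{\ell-1})\cdots DT_{b_0}(S_0)\|\le\tfrac12 .$$
*Moreover $\|DT_b\|\le C$ on $\mathcal B$, with $C$ independent of $t_0$ and $N$.*

*Proof.* Call a quantity *negligible* if it is at most $C_\ell(\sqrt\varepsilon+\delta(t_0))+o_P(1)$, with $C_\ell$ independent of $\varepsilon,t_0,N$. We write $\approx$ for a negligible difference in norm. From now on $a,\omega,g,B,f_k$ are the ideal vectors at time $t_0$, and scalars take their fixed-point values. The diagonal matrix of a vector $\varphi$ is $[\varphi]$.

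*Step 1: a small family of Jacobians.* By (R) and $\|G\|\le C$, the quantities (2) at any point of $\mathcal B$ are within $C\varepsilon+o_P(1)$ of their ideal versions. Denote variations by dots. Up to a negligible operator, $DT_b$ is
$$\begin{aligned}\dot\omega&=F\dot a-\textstyle\sum_{b'}\dot o_{b'},&\dot g&=[g'+\eta]\dot\omega+\dot V\partial_Vg,\\ \dot A&=-\langle g'',\dot\omega\rangle-\dot V\langle\mathbf 1,\partial_Vg'\rangle,&\dot B&=F^T\dot g+A\dot a+\dot Aa,\end{aligned}$$
$$\begin{gathered}\mathbf 1_b\dot a\leftarrow\mathbf 1_b\big([f_2+\eta']\dot B+\dot A\,\partial_Af_1\big),\\ \dot V_b\leftarrow\langle\mathbf 1_bf_3,\dot B\rangle+\dot A\langle\mathbf 1_b,\partial_Af_2\rangle,\qquad\dot o_b\leftarrow(V/n)\dot g+\dot V_bg .\end{gathered}\tag{13}$$
Here the vectors $\eta,\eta'$ have bounded entries and norm at most $C\varepsilon$. In particular $\|DT_b\|\le C$.

Round the entries of $\eta,\eta'$ toward zero to multiples of $\sqrt\varepsilon$. The cost is negligible, and at most $C\varepsilon N$ entries remain nonzero. Over $\ell$ steps there are thus at most $\exp(C_\ell N\varepsilon\log(1/\varepsilon))$ patterns.

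For each pattern, (12) turns the product of Jacobians into a polynomial $\mathcal P(\tilde G)$ in $\tilde G,\tilde G^T$ with $\mathcal F$-measurable matrix coefficients. These are bounded independently of $t_0$, because $\|L_0\|\to\sqrt\alpha$ and $\|R_0\|\to1$.

*Step 2: the free model.* We use a theorem of Fan, Sun and Wang [18, Sec. 4.2], the real version of [19]. Let $W$ be a normalized GOE matrix, let $H_1,\dots,H_k$ be deterministic with bounded norms, and fix a self-adjoint $*$-polynomial. For every $\delta>0$, almost surely in large dimension, its spectrum at $(W,H)$ lies within $\delta$ of its spectrum at $(w,H)$, where $w$ is semicircular and free from the $H_j$.

In dimension $N'$ one can take $w=N'^{-1/2}(l_{jk}+l_{kj}^*)_{jk}$. Here the $l_{jk}$ are creation operators on a full Fock space $\mathcal H$, hence isometries with orthogonal ranges [20]. View $\tilde G$ as a rescaled off-diagonal block of $W$, with $N'$ the dimension of the state space. Applying the theorem to $\mathcal P^*\mathcal P$ gives
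$$\|\mathcal P(\tilde G)\|\le\|\mathcal P(L_1+R_1^*)\|+o_P(1),\tag{14}$$
where $L_1=N^{-1/2}(l_{\mu i})$ and $R_1=N^{-1/2}(l_{i\mu})$. The convergence in probability is uniform over bounded coefficients, as one sees by taking a worst-case sequence.

In this model all spaces are tensored with $\mathcal H$. Thus $\langle g,\cdot\rangle$ takes values in $\mathcal H$, and "orthogonal to $g$" means orthogonal to $g\otimes\mathcal H$. For every matrix $H$ of the appropriate size,
$$L_1^*HL_1=\frac{\operatorname{Tr}H}N\,I,\qquad R_1^*HR_1=\frac{\operatorname{Tr}H}N\,I.\tag{15}$$
So $HL_1\approx0$ and $HR_1\approx0$ when $H$ has bounded norm and rank. Up to a negligible operator, $G$ therefore becomes
$$L+R^*,\qquad L=L_0+L_1\Pi,\quad R=R_0+R_1\Pi'.$$

Let $\Pi_x$ project orthogonally to $x$. For the functions $\varphi(z_0,y,\omega)$ used below,
$$\Pi_xL^*\varphi\approx\langle\mathbf 1,\varphi'\rangle\Pi_xa,\qquad\Pi_xL^*[\varphi]L\approx\langle\mathbf 1,\varphi\rangle\Pi_x+\Pi_xa\,\langle\varphi',L\,\cdot\rangle.\tag{16}$$
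For functions $\varphi(x,B)$, possibly multiplied by $\mathbf 1_b$,
$$R^*\varphi\approx\langle\mathbf 1,\varphi'\rangle g,\qquad R^*[\varphi]R\approx\langle\mathbf 1,\varphi\rangle I+g\,\langle\varphi',R\,\cdot\rangle.\tag{17}$$
The second identity in each line is used only for bounded $\varphi$. On the finite-dimensional spans of Lemma 6, these are Gaussian integration by parts and the law of large numbers. On the complements they follow from (15), which also makes the cross terms negligible.

We also have $[\eta]L\approx0$ and $[\eta']R\approx0$. For $L_1$ this is (15). For $L_0$, Cauchy–Schwarz and Gaussian fourth moments give $\langle\eta^2,(L_0u)^2\rangle\le(C\varepsilon+o_P(1))\|u\|^2$, with $C$ independent of $t_0$. The same argument applies to $R$, and shows that $\eta'x\approx0$.

Finally, (16), (17) and $a\approx f_1$ imply two facts, up to negligible errors:

- **(I)** If $u\perp x,a$, then $[g']Lu\perp g$, and its norm is $\sqrt{\hat r}\,\|u\|$.
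- **(II)** If $u\perp g$, then $[\mathbf 1_bf_2]Ru\perp x,a$, and its norm is $\sqrt{r/n}\,\|u\|$.

We now follow a variation of initial norm one in this model. It splits into three levels, each driving the next.

*Step 3: the error in the Onsager term.* Put $\chi_b=R^*(\mathbf 1_b\dot a)-\dot o_b$ and $\chi=\sum_b\chi_b$. Then
$$\dot\omega\approx L\dot a+\gamma\langle\mathbf 1,\dot a\rangle\mathbf 1+\chi,\qquad\dot B\approx R\dot g+\dot{\hat h}\mathbf 1+\dot{\hat m}x+\psi,\tag{18}$$
where
$$\dot{\hat h}=\gamma\langle\mathbf 1,\dot g\rangle,\qquad\dot{\hat m}=\frac{\langle z_0,\dot g\rangle+A\langle x,\dot a\rangle+m\dot A}{\rho},\qquad\psi=\Pi_x(L^*\dot g+A\dot a+\dot Aa).$$
Define
$$\mathsf K=\Pi_x\big(L^*[g']-a\langle g'',\cdot\rangle\big),\qquad\mathsf K_b=R^*[\mathbf 1_bf_2]-g\langle\mathbf 1_bf_3,\cdot\rangle .$$
By (16), $\mathsf K\mathbf 1\approx0$, $\mathsf KL\approx-A\Pi_x$, and the terms of $\psi$ proportional to $\dot V$ cancel. Hence $\psi\approx\mathsf K\chi$. By (17), $\mathsf K_b\mathbf 1\approx\mathsf K_bx\approx0$, $\mathsf K_bR\approx(V/n)I$, and the explicit $\dot A$ terms in the new $\chi_b$ cancel. Up to negligible errors we obtain the closed recursion
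$$\chi_b\leftarrow\mathsf K_b\mathsf K\chi.\tag{19}$$

Split $\chi=\chi^\parallel+\chi^\perp$ relative to $g$. Take unit vectors $u_b\perp g$ and put $u=\sum_b[\mathbf 1_bf_2]Ru_b$. By (II), $\|u\|\approx\sqrt r$ and
$$\sum_b\langle u_b,\mathsf K_b\mathsf K\chi\rangle\approx\langle[g']Lu,\chi\rangle .$$
By (I), it follows that $\sum_b\|(\mathsf K_b\mathsf K\chi)^\perp\|\le\sqrt{\lambda_0}\,\|\chi^\perp\|$, up to a negligible multiple of $\|\chi\|$. Moreover $\mathsf Kg\approx\hat r\,\Pi_xa$ and $\mathsf K_ba\approx(r/n)g$, so $\mathsf K_b\mathsf Kg\approx(\lambda_0/n)g$.

Use the norm $|\chi|=\|\chi^\perp\|+\beta\|\chi^\parallel\|$ with a small fixed $\beta>0$. Once the negligible terms are small, we get
$$\sum_b|\mathsf K_b\mathsf K\chi|\le\kappa_1|\chi|$$
with a fixed $\kappa_1<1$. Unroll (19) over $j$ periods. Each term is a product of at least $j$ operators $\mathsf K_b\mathsf K$ applied to an initial $\chi_{b'}$, and no sequence of indices occurs twice. Hence $\sum_b|\chi_b|\le C\sum_{k\ge j}\kappa_1^k$, up to a negligible error.

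*Step 4: the order parameters.* Put
$$\dot\theta_b=\big(\langle\mathbf 1_b,\dot a\rangle,\ \langle\mathbf 1_bx,\dot a\rangle,\ 2\langle\mathbf 1_ba,\dot a\rangle,\ \dot V_b\big),\qquad\dot\theta=\sum_b\dot\theta_b,\qquad\dot{\hat q}=2\langle g,\dot g\rangle .$$
At a cost $O(\|\chi\|)$ we may drop $\chi$ and $\psi$ from (18). The effect of $\eta,\eta'$ is then negligible. The quantities $\dot{\hat h},\dot{\hat m},\dot{\hat q},\dot A$ are built from
$$\big\langle\varphi',L\dot a+\gamma\langle\mathbf 1,\dot a\rangle\mathbf 1\big\rangle+\dot V\langle\mathbf 1,\partial_V\varphi\rangle,\qquad\varphi\in\{g,\ z_0g,\ g^2,\ g'\}.\tag{20}$$
By (16), only the projection $sx+s'a$ of $\dot a$ on the span of $x,a$ contributes. Its image under $L$ is $sz_0+s'\omega_0$. Moving $\omega_0$ in this direction changes $(m,q)$ at the rate $(\langle x,\dot a\rangle,2\langle a,\dot a\rangle)$. So, up to a negligible error, (20) is the derivative of $\alpha\mathbb E\varphi$ in the direction $\dot\theta$. This is the linearization of (4).

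Similarly, the new $\dot\theta_b$ has components $\langle\mathbf 1_b\varphi',\dot B\rangle+\dot A\langle\mathbf 1_b,\partial_A\varphi\rangle$ for $\varphi\in\{f_1,xf_1,f_1^2,f_2\}$. By (17), $\langle\mathbf 1_b\varphi',R\dot g\rangle\approx\dot{\hat q}\,\mathbb E\varphi''/2n$. This is the linearization of (5), divided by $n$. Up to a negligible error,
$$\dot\theta_b\leftarrow\mathcal M\dot\theta/n+O(\|\chi\|).$$
The schedule stabilizes $\mathcal M$ and the forcing decays geometrically, so the $\dot\theta_b$ decay geometrically too.

*Step 5: the remaining directions.* Let $\dot a^\perp$ be the part of $\dot a$ orthogonal to $x,a$. The rest of $\dot a$ is $O(\|\dot\theta\|)$, since $0<q_*<\rho$. By (13), (18) and Step 4, the new $\mathbf 1_b\dot a$ is
$$[\mathbf 1_bf_2]\,R\,[g']\,L\,\dot a^\perp+O(\|\dot\theta\|+\|\chi\|),$$
up to a negligible error. By (I) and (II), the first term has norm at most
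$$\sqrt{\lambda_0/n}\,\|\dot a\|\le\sqrt{\lambda_0}\,\max_{b'}\|\mathbf 1_{b'}\dot a\|,$$
again up to a negligible error. So $\dot a$ decays geometrically, and then so does $\dot o_b=R^*(\mathbf 1_b\dot a)-\chi_b$.

*Step 6: all patterns at once.* Steps 3–5 show that, for every pattern,
$$\|\mathcal P(L_1+R_1^*)\|\le C_0\kappa_0^\ell+\text{negligible},$$
where $C_0$ and $\kappa_0<1$ depend only on the model and the schedule. Fix $\ell$ with $C_0\kappa_0^\ell\le1/8$.

Condition on $\mathcal F$. On the set $\|\tilde G\|\le2+\sqrt\alpha$, which has probability tending to one, $\|\mathcal P(\tilde G)\|$ is $C_\ell$-Lipschitz in the Frobenius norm. Extend it to a globally Lipschitz function. By (14), the extension has median at most $1/4$ when $\varepsilon$ is small and $t_0,N$ are large. By Gaussian concentration it exceeds $3/8$ with probability at most $\exp(-c_\ell N)$, where $c_\ell$ does not depend on $\varepsilon$ or $t_0$. For small $\varepsilon$ this beats the number of patterns. A union bound, with the negligible error of Step 1, completes the proof. ∎

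### C. Proof of Theorem 5

Take $t_0$ to be a large multiple of the period. We first find a common fixed point of the $T_b$. Let $T$ update all blocks simultaneously. For $S\in\mathcal B$ and any $u$,
$$\|(I-DT_b(S))u\|\le\|(I-DT(S))u\|,$$
because the left side is one block of the right side. Apply Lemma 7 with all points equal to $S$ and telescope the product. This gives $\|u\|/2\le C_\ell\|(I-DT(S))u\|$. So $\|(I-DT)^{-1}\|\le C_1$ on $\mathcal B$, with $C_1$ independent of $t_0$.

Let $S^*$ minimize
$$\|S-TS\|+\frac{\|S-S^{t_0}\|}{2C_1}$$
over $\mathcal B$. By Lemma 6, $\|S^*-S^{t_0}\|\le C\delta(t_0)+o_P(1)$, so $S^*$ is interior. If $TS^*\ne S^*$, a short step along $(I-DT)^{-1}(TS^*-S^*)$ would decrease the objective. Hence $S^*$ is fixed by every $T_b$.

The maps $T_b$ are $C$-Lipschitz on $\mathcal B$, and we may take $C\ge1$. So points within $\varepsilon/(2C^\ell)$ of $S^*$ stay in $\mathcal B$ for $\ell$ steps. By Lemma 7 and the mean value inequality, these steps at least halve their distance to $S^*$. For large $t_0$ the state $S^{t_0}$ is such a point, and the argument repeats indefinitely on the same event. The first $t_0$ iterates are bounded by Lemma 6. This gives geometric convergence.

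Finally, $\|a^{t_0}-x\|^2\to\rho-q^{t_0}$ in probability, and the limit $S^*$ does not depend on $t_0$. Letting $t_0\to\infty$ gives $\|a^*-x\|^2\to\rho-q_*$. This proves Theorem 5, and with it Theorem 1. ∎

## VII. Conclusions

Bayes optimality does not make the Nishimori line stable, even for matrices of zero mean. It does exclude transverse eigenvalues in $[1,\infty)$, and every other instability can be removed by reordering the updates. Under (R) and (S), GAMP therefore has an exact fixed point with the predicted error, and a sequential schedule converges to it geometrically.

The results have limits. They concern Gaussian matrices with fixed $\gamma$, and they exclude exact recovery, uninformative fixed points and spinodal points. Our statements of instability concern the linearized state evolution. The nested schedules used for general models can be long, although their length does not grow with $N$. We do not know whether a uniformly random order always suffices.

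## References

[1] F. Caltagirone, F. Krzakala, L. Zdeborová, "On convergence of approximate message passing," ISIT, 2014, arXiv:1401.6384.

[2] D. Donoho, A. Maleki, A. Montanari, "Message-passing algorithms for compressed sensing," *PNAS* 106, 2009.

[3] S. Rangan, "Generalized approximate message passing for estimation with random linear mixing," ISIT, 2011.

[4] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.* 325, 2014.

[5] M. Bayati, A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory* 57, 2011.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS* 116, 2019.

[7] L. Zdeborová, F. Krzakala, "Statistical physics of inference: thresholds and algorithms," arXiv:1511.02476.

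[8] A. Manoel, F. Krzakala, E. Tramel, L. Zdeborová, "Sparse estimation with the swept approximated message-passing algorithm," arXiv:1406.4311.

[9] B. Çakmak, Y. Lu, M. Opper, "Analysis of random sequential message passing algorithms for approximate inference," arXiv:2202.08198.

[10] R. Rossetti, B. Nazer, G. Reeves, "Linear operator approximate message passing (OpAMP)," arXiv:2405.08225.

[11] S. Rangan, P. Schniter, A. Fletcher, S. Sarkar, "On the convergence of approximate message passing with arbitrary matrices," arXiv:1402.3210.

[12] S. Rangan, A. Fletcher, P. Schniter, U. Kamilov, "Inference for generalized linear models via alternating directions and Bethe free energy minimization," arXiv:1501.01797.

[13] G. Li, Y. Wei, "A non-asymptotic distributional theory of approximate message passing for sparse and robust regression," arXiv:2401.03923.

[14] M. Celentano, Z. Fan, S. Mei, "Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization," *Ann. Statist.* 51, 2023.

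[15] M. Celentano, "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," arXiv:2208.09550.

[16] M. Celentano, Z. Fan, L. Lin, S. Mei, "Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models," arXiv:2311.08442.

[17] M. E. Fisher, A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.* 54, 1958.

[18] Z. Fan, Y. Sun, Z. Wang, "Principal components in linear mixed models with general bulk," arXiv:1903.09592.

[19] C. Male, "The norm of polynomials in large random and deterministic matrices," *Probab. Theory Relat. Fields* 154, 2012.

[20] D. Voiculescu, K. Dykema, A. Nica, *Free Random Variables*, AMS, 1992.
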